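# On the Role of Domain Growth in Dynamic First-Order Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic First-Order Epistemic Logic (DFOEL) describes how events change first-order structures and what agents know about them. Neyrand and Pinchinat proved that Epistemic Planning over a constant automatic domain is decidable when conditions are non-modal and postconditions are quantifier-free. We keep these restrictions on conditions, let events create objects, and ask how fast the domain may grow. Creation follows a *scheme*, in which each event applies finitely many constructors to all tuples of suitable sorts. We show that planning over a scheme is decidable if and only if its domains have size $2^{O(n)}$ after $n$ events, where an infinite initial sort counts as $n$ objects. Every other scheme reaches size $2^{\Omega(n\log n)}$, and its planning problem is undecidable already with binary predicates and non-modal goals. One can decide which case holds. With predicates of arity at most one, planning for *de dicto* goals is decidable for every scheme, whereas, over finite initial domains, *de re* goals obey the same dichotomy, even with a single agent.

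## 1 Introduction

Dynamic Epistemic Logic (DEL) represents the knowledge of agents by a Kripke model, and changes of knowledge by products with action models. Epistemic Planning [BA11] asks whether some sequence of events makes a given formula true. The problem is undecidable in general, but decidable when the conditions attached to events are propositional [YWL13, AMP14]. One explanation is that the histories then form an automatic structure [DPS18].

The first-order version of the problem was introduced in [LAR20], and studied over finite domains in [LR20]. Neyrand and Pinchinat [NP22] moved to infinite automatic domains. They showed that non-modal planning is undecidable when postconditions contain quantifiers, and decidable when they do not. Their postconditions are first-order interpretations that leave the domain unchanged, and their decidability proof uses the fact that only finitely many structures are ever reached. They mention varying domains as a direction for further research.

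Varying domains have been considered in neighbouring settings. Classical planning with object creation is undecidable, even without delete effects, and becomes decidable when the number of objects in a state is bounded [CDHR24, Cor25]. Actions there take parameters, whereas ours, like those of [NP22], do not. Closer to our techniques, Bojańczyk [Boj23] showed that folding a quantifier-free interpretation over a list yields an MSO interpretation. The interpretations he folds may neither copy nor pair elements.

In this paper we ask *how many objects quantifier-free events can afford to create*. We separate the *creation scheme*, which says which objects are built, from the postconditions, which say what is true of them. A scheme may keep, copy, pair or discard whole sorts, and may add new objects. We classify all schemes by the size $g(n)$ of the largest domain they produce within $n$ events, infinite initial sorts being cut down to $n$ objects. Every scheme falls in one of the two columns below. Throughout, initial models are automatic, conditions are non-modal and postconditions are quantifier-free.

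| Predicates and goals | $g(n)=2^{O(n)}$ | $g(n)=2^{\Omega(n\log n)}$ |
|---|---|---|
| unrestricted | decidable | undecidable, already for binary predicates and non-modal goals |
| arity $\le1$, all goals | decidable | undecidable if the initial domain is finite |
| arity $\le1$, de dicto goals | decidable | decidable |

The decidability theorem of [NP22] is the case of a single unary constructor. Our decidable cases also include schemes that pair unboundedly large sorts and reach infinitely many non-isomorphic structures. We know of no earlier criterion of this kind. We borrow the reduction to automatic structures from [DPS18, NP22], and the propagation of quantifier-free types by a finite automaton from [Boj23].

Section 2 adds object creation to DFOEL. Section 3 proves the growth gap (Section 3.3), undecidability (Section 3.4) and decidability (Section 3.6), and then treats monadic signatures (Section 3.7). Section 4 discusses the limits of the classification.

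## 2 Dynamic First-Order Epistemic Logic with Object Creation

### 2.1 Preliminaries on First-Order Epistemic Logic

Signatures are finite and relational, and may contain nullary predicates. Given finitely many agents $a$, formulas are generated by
$$\varphi::=P(x_1,\dots,x_k)\mid x=y\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\forall x\,\varphi\mid K_a\varphi .$$
We write $\hat K_a$ for $\neg K_a\neg$. A formula is *non-modal* if it contains no $K_a$. It is *de dicto* if $K_a$ is only applied to closed formulas, and *de re* otherwise. Structures may be empty.

### 2.2 Creation schemes

**Definition 1.** A *creation scheme* $\mathfrak S=(S,\kappa,\Gamma,M)$ consists of:

1. a finite non-empty set $S$ of *sorts*, with initial sizes $\kappa_s\in\mathbb N\cup\{\aleph_0\}$;
2. a finite set $\Gamma$ of *constructors*, each with a type $s_1\cdots s_k\to s$, where $k\geq0$;
3. a non-empty set $M$ of subsets of $\Gamma$, called *moves*.

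Let the $D^\varepsilon_s$ be disjoint sets of *initial objects*, of sizes $\kappa_s$. For $u\in M^*$ and $\mu\in M$, define the set of formal terms
$$D^{u\mu}_s=\{c(d_1,\dots,d_k)\mid c\in\mu \text{ has type } s_1\cdots s_k\to s,\ d_j\in D^u_{s_j}\}.$$
The elements of $D^u=\bigcup_sD^u_s$ are *objects of date* $|u|$. An object that survives a move is represented by its image under a unary constructor.

For $n\ge1$, let $D^u[n]\subseteq D^u$ be obtained by keeping only $n$ objects of each infinite initial sort. The *growth* of $\mathfrak S$ is the non-decreasing function
$$g(n)=\max\{|D^u[n]| : |u|\le n\}.$$

**Example 1.** Our running example has a sort $I$ of items and a sort $L$ of lists, each initially of size one. Its constructors are $\mathsf{keep}_I:I\to I$, $\mathsf{keep}_L:L\to L$, $\mathsf{new}:\ \to I$ and $\mathsf{append}:LI\to L$. We consider three moves, shown with their effect on the sizes of the two sorts:
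$$\begin{aligned}
\mathsf{stock}&=\{\mathsf{keep}_I,\mathsf{new},\mathsf{keep}_L\} & (i,l)&\mapsto(i+1,l),\\
\mathsf{pick}&=\{\mathsf{keep}_I,\mathsf{append}\} & (i,l)&\mapsto(i,li),\\
\mathsf{flush}&=\{\mathsf{new},\mathsf{append}\} & (i,l)&\mapsto(1,li).
\end{aligned}$$
The scheme $\mathfrak S_1$ with moves $\mathsf{stock}$ and $\mathsf{flush}$ has growth $2^{\Theta(n)}$, since a move at most doubles $li$ and $(\mathsf{stock}\ \mathsf{flush})^n$ produces $2^n$ lists. The scheme $\mathfrak S_2$ with moves $\mathsf{stock}$ and $\mathsf{pick}$ has growth $2^{\Theta(n\log n)}$, since there are at most $n+1$ items at date $n$ and $\mathsf{stock}^n\mathsf{pick}^n$ produces $(n+1)^n$ lists.

Let $r\ge1$ bound the arities of the constructors. A *position* is a word $\pi$ over $\{1,\dots,r\}$, and $d|_\pi$ is the subterm of $d$ at $\pi$, if there is one. The *label* of $d$ at $\pi$ is the head symbol of $d|_\pi$, which is a constructor or an initial object; it is $\bot$ if the subterm does not exist. If $d\in D^{uv}$, then the subterms of $d$ at depth $|v|$ belong to $D^u$.

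The *width* of $\mathfrak S$ is the supremum, over all objects $d$ and all $\ell$, of the number of *distinct* subterms of $d$ at depth $\ell$.

### 2.3 The infinite epistemic model of histories

An *epistemic model* $\mathcal M$ over $\mathfrak S$ has a finite set $W$ of worlds, a relation $R_a\subseteq W^2$ for each agent, and a structure $I(w)$ with domain $D^\varepsilon$ for each $w\in W$.

**Definition 2.** An *action model* $\mathcal E$ over $\mathfrak S$ has a finite set $E$ of events and a relation $Q_a\subseteq E^2$ for each agent. Each event $e$ has:

1. a move $\mu(e)\in M$, which other events may share;
2. a closed non-modal formula $\mathrm{pre}(e)$;
3. for each $k$-ary predicate $P$ and all $c_1,\dots,c_k\in\mu(e)$, a non-modal quantifier-free formula $\mathrm{post}(e,P,\bar c)(\bar x_1,\dots,\bar x_k)$, where the length of $\bar x_j$ is the arity of $c_j$.

Each word $h=we_1\cdots e_n\in WE^*$ has *date* $n$ and determines a structure $I(h)$ with domain $D^h=D^{\mu(e_1)\cdots\mu(e_n)}$, by
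$$I(he)\models P(c_1(\bar d_1),\dots,c_k(\bar d_k))\iff I(h)\models\mathrm{post}(e,P,\bar c)(\bar d_1,\dots,\bar d_k).$$
The word $h$ is a *history* if $I(h')\models\mathrm{pre}(e)$ for each of its prefixes $h'e$. Two histories $we_1\cdots e_n$ and $w'e'_1\cdots e'_n$ are related for agent $a$ if $wR_aw'$ and $e_iQ_ae'_i$ for all $i$.

At a history $h$, variables denote objects of the same date as $h$, and quantifiers range over $D^h$. Equality is identity of terms. Predicates are read in $I(h)$, and are false if an argument lies outside $D^h$. The operator $K_a$ ranges over the histories related to $h$.

With one sort, one unary constructor $c$ and the single move $\{c\}$, we recover the quantifier-free setting of [NP22], with equality added.

## 3 Epistemic Planning with Object Creation

### 3.1 Automatic presentations of epistemic models

A relation on words is *regular* if a finite automaton recognizes it when reading its arguments synchronously, padded on the right. A structure is *automatic* if, up to isomorphism, its domain and relations are regular. We use the following facts.

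**Theorem 1** ([KN95, BG00]). *Every first-order definable relation of an automatic presentation is effectively regular, so its first-order theory is decidable. Automatic structures are effectively closed under first-order interpretations, including quotients by definable congruences.*

An epistemic model is *automatic* if the initial objects are encoded by words so that all sorts and all relations of all $I(w)$ are regular. The encoding is shared by the worlds, since the input must say which objects are the same in different worlds. We read [NP22] with the same convention.

### 3.2 The Epistemic Planning Problem of a scheme

**Definition 3** (The problem $\mathrm{EPP}(\mathfrak S)$).

- **Input:** an automatic epistemic model $\mathcal M$ and an action model $\mathcal E$ over $\mathfrak S$, a world $w$, and a closed formula $\gamma$, the *goal*.
- **Output:** whether some history that begins with $w$ satisfies $\gamma$.

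We call such a history a *solution*. The signature and the set of agents are part of the input.

### 3.3 Explosive schemes

We first identify the cause of fast growth. Our tool is a pumping lemma in the style of the ambiguity criteria of [WS91].

**Lemma 1.** *Let $q(u)$ be the state reached on $u\in M^*$ by a given complete deterministic finite automaton. Let $f:M^*\to\mathbb N^S$ be given by $f(\varepsilon)$ and*
$$f_s(u\mu)=\max\{P(f(u))\mid P\in\mathcal P_{q(u),\mu,s}\},$$
*where each $\mathcal P_{q,\mu,s}$ is a finite non-empty set of polynomials over $\mathbb N$. For each pair $(q,s)$, one of the following holds, and one can decide which.*

1. *The set $\{f_s(u)\mid q(u)=q\}$ is bounded, and a bound can be computed.*
2. *There are $u_1,u_2,u_3$ such that $q(u_1u_2^nu_3)=q$ and $f_s(u_1u_2^nu_3)\ge n$ for all $n$.*

*Proof.* The truncation at $2$ of a sum, product or maximum depends only on the truncations of its arguments. We can therefore refine the automaton so that $q(u)$ determines $\min(f_s(u),2)$ for every $s$. It suffices to treat the refined automaton. Let $Q$ be its set of reachable states.

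We define a multigraph on $Q\times S$. Let $q=q(u)$ and $P\in\mathcal P_{q,\mu,s'}$, and suppose that the variable $X_s$ occurs in a monomial of $P$ that is non-zero at $f(u)$. Then $P$ contributes an edge labelled $\mu$ from $(q,s)$ to $(q(u\mu),s')$, and $P(f(u))\geq f_s(u)$.

Equality holds exactly when this monomial is the only non-zero one, its coefficient is $1$, and all its factors other than one occurrence of $X_s$ have value $1$. We call the edge *strict* if equality fails. Both the edge and its strictness depend on $u$ only through $q$.

Values never decrease along an edge, and they increase along a strict edge. So item 2 holds if $(q,s)$ is reachable from a cycle containing a strict edge.

Otherwise, every path ending in $(q,s)$ has at most $|Q||S|$ strict edges. Let $\alpha\ge1$ bound the sums of the coefficients of our polynomials, and let $\beta\geq1$ bound their degrees. Put $B_0=\max_sf_s(\varepsilon)$ and $B_{t+1}=\alpha(B_t+1)^\beta$. Item 1 follows from this claim: if all paths ending in $(q(u),s)$ have fewer than $t$ strict edges, where $t\ge1$, then $f_s(u)\le B_t$.

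We use induction on $|u|$, the case $u=\varepsilon$ being clear. Let $u=u'\mu$, and let $P$ attain the maximum defining $f_s(u)$. If $P$ contributes a non-strict edge, then $f_s(u)$ equals the value at its source, which is at most $B_t$ by induction. If not, every variable of a non-zero monomial of $P$ gives a strict edge, and so has value at most $B_{t-1}$ by induction. Hence $P(f(u'))\le B_t$. ∎

The *profile* $p(u)$ records, for each $s$, whether $D^u_s$ is empty, finite and non-empty, or infinite. It is computed by a deterministic automaton reading $u$. We only consider reachable profiles.

Fix $u$ and a sort $s$. The *slots* of an object $d\in D^{uv}$ are the positions of length $|v|$ at which $d$ has a subterm of sort $s$. Its *frame* is obtained by replacing these subterms with holes. The holes can be filled independently, so the objects of $D^{uv}$ that share a frame with $m$ slots are naturally identified with $(D^u_s)^m$.

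Let $m_{s'}(v)$ be the largest number of slots of an object of $D^{uv}_{s'}$, or $0$ if this set is empty. Then $m_{s'}(\varepsilon)$ is $1$ if $s'=s$ and $D^u_s\neq\emptyset$, and is $0$ otherwise. Moreover,
$$m_{s'}(v\mu)=\max\Big(\{0\}\cup\Big\{\sum_jm_{s_j}(v)\ \Big|\ \mu\ni c:s_1\cdots s_k\to s',\ \text{all } D^{uv}_{s_j}\ne\emptyset\Big\}\Big).\tag{1}$$
These numbers therefore depend on $u$ only through the set of sorts that are empty in $p(u)$.

**Definition 4.** A pair $(p,s)$ is *large* if no integer bounds $|D^u_s|$ over the words $u$ of profile $p$. It is *prolific* if, for $u$ of profile $p$, the numbers $m_{s'}(v)$ are unbounded as $v$ and $s'$ vary. A scheme is *explosive* if some pair is both large and prolific.

**Lemma 2.** *One can decide whether $\mathfrak S$ is explosive. If it is, its width is infinite and $g(n)=2^{\Omega(n\log n)}$. If it is not, one can compute a finite bound on its width.*

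*Proof.* By induction on $u$, we have $D^u_s[n]=D^u_s$ if $D^u_s$ is finite, and $|D^u_s[n]|\ge n$ otherwise. Indeed, only constructors whose argument sorts are all non-empty contribute, and they contribute infinitely many objects exactly when one of these sorts is infinite. In particular, truncation changes neither the empty sorts nor the numbers (1).

If $s$ is infinite in $p$, then $(p,s)$ is large. For the other pairs, we decide largeness by applying Lemma 1 to the sizes $|D^u_s[1]|$, which obey polynomial recurrences. We decide whether $(p,s)$ is prolific by applying Lemma 1 to (1), with the profile automaton started in $p$.

Suppose that $(p,s)$ is large and prolific. By the above and Lemma 1, there is an integer $c\ge1$ such that for every $n\ge1$ we can find:

- a word $u$ of profile $p$ and length at most $cn$, with $|D^u_s[n]|\ge n$;
- a word $v$ of length at most $cn$, and an object of $D^{uv}[n]$ with at least $n$ slots.

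Filling these slots in all possible ways gives $g(2cn)\ge n^n$. Filling $n$ of them with distinct objects shows that the width is at least $n$.

Suppose now that the scheme is not explosive. Lemma 1 provides a common bound $B$ on the sizes for non-large pairs and on the numbers of slots for non-prolific pairs. Let $d\in D^{uv}$. For each $s$, one of these two bounds applies to $(p(u),s)$, so $d$ has at most $B$ distinct subterms of sort $s$ at depth $|v|$. The width is thus at most $B|S|$. ∎

When the width is at most an integer $\omega\ge1$, every object can be built with $\omega$ registers. An *instruction* is either $\bot$ or an expression $c(j_1,\dots,j_k)$, where $c\in\Gamma$ has arity $k$ and $1\le j_i\le\omega$. A *layer* is an $\omega$-tuple of instructions. A *code of date $n$* consists of initial register contents in $(D^\varepsilon\cup\{\bot\})^\omega$ and a sequence of $n$ layers.

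A layer updates all registers simultaneously. The instruction $\bot$ empties a register, and $c(j_1,\dots,j_k)$ applies $c$ to the previous contents of registers $j_1,\dots,j_k$. We require that all arguments are objects of the correct sorts, and that register $1$ is non-empty at the end. Its content is the *value* of the code. The code *fits* $\mu_1\cdots\mu_n$ if its $i$-th layer only uses constructors of $\mu_i$, for all $i$.

The values of the codes that fit $u$ are exactly the objects of $D^u$. One inclusion follows by induction on $|u|$. For the other, given $d\in D^u$, let the registers hold at stage $i$ the distinct subterms of $d$ at depth $|u|-i$.

There are finitely many layers, and the truncated scheme has only polynomially many initial register contents. Counting codes and using Lemma 2, we obtain the growth gap.

**Proposition 1.** *An explosive scheme has infinite width and growth $2^{\Omega(n\log n)}$. Every other scheme has finite width and growth $2^{O(n)}$.*

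Example 1 shows that both bounds are attained.

### 3.4 $\mathrm{EPP}(\mathfrak S)$ is undecidable for explosive schemes

We use Trakhtenbrot's theorem in its inseparability form.

**Theorem 2** ([Tra53]; see [BGG97]). *Over a single binary predicate, no decidable set of first-order sentences contains all finitely satisfiable sentences and no unsatisfiable one.*

For a set $C$ and $m\ge1$, the *cube* $C^m$ is the structure with the two relations
$$\mathsf{Agree}(x,y)\iff\exists i\ x_i=y_i,\qquad \mathsf{Differ}(x,y)\iff\exists i,j\ x_i\ne y_j.$$

**Lemma 3.** *From a sentence $\varphi$ over one binary predicate, one can compute a sentence $\varphi^*$ over $\{\mathsf{Agree},\mathsf{Differ}\}$ such that:*

1. *if $\varphi^*$ holds in some structure, then $\varphi$ is satisfiable;*
2. *if $\varphi$ has a model with $k\geq1$ elements, then $\varphi^*$ holds in every cube $C^m$ with $|C|\ge2k+1$ and $m\ge k^2$.*

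*Proof.* Define
$$\begin{aligned}
\mathsf{Const}(z)&:=\neg\mathsf{Differ}(z,z),\\
\mathsf{Mix}_{x,x'}(z)&:=\forall z'\,\big(\mathsf{Agree}(z',z)\to\mathsf{Agree}(z',x)\vee\mathsf{Agree}(z',x')\big),\\
\mathsf{Link}_{x,x'}(a,b)&:=\forall z\,\big(\mathsf{Mix}_{x,x'}(z)\to\mathsf{Agree}(z,a)\vee\mathsf{Agree}(z,b)\big).
\end{aligned}$$
Consider a cube with $|C|\geq3$. The formula $\mathsf{Const}$ defines the constant tuples, which we identify with the elements of $C$.

The formula $\mathsf{Mix}_{x,x'}(z)$ holds exactly when $z_i\in\{x_i,x_i'\}$ for all $i$. This condition is clearly sufficient. If it fails at $i$, we refute the formula by taking $z'_i=z_i$ and $z'_j\notin\{x_j,x'_j\}$ for $j\neq i$. Consequently, for $a,b\in C$,
$$\mathsf{Link}_{x,x'}(a,b)\iff\{x_i,x'_i\}\subseteq\{a,b\}\text{ for some }i.\tag{2}$$

With parameters $x,x',y,y'$, put
$$V(a):=\mathsf{Const}(a)\wedge\mathsf{Agree}(a,y),\qquad G(a,b):=\exists c\,\big(\mathsf{Const}(c)\wedge\mathsf{Link}_{y,y'}(b,c)\wedge\mathsf{Link}_{x,x'}(a,c)\big).$$
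Let $\varphi^*$ say that, for some values of the parameters, $V$ is non-empty and the structure $(V,G)$ satisfies $\varphi$. Item 1 is immediate.

For item 2, take a model of $\varphi$ on $\{1,\dots,k\}$, and distinct elements $a_1,\dots,a_k,a'_1,\dots,a'_k,o$ of $C$. Let the pairs $(y_l,y'_l)$ enumerate the pairs $(a_j,a'_j)$, with repetitions. Let the pairs $(x_l,x'_l)$ enumerate the pairs $(a_i,a'_j)$ such that $(i,j)$ is an edge of the model, padded with $(o,o)$.

Then $V=\{a_1,\dots,a_k\}$. By (2), the only $c\in C$ with $\mathsf{Link}_{y,y'}(a_j,c)$ is $a'_j$, and $\mathsf{Link}_{x,x'}(a_i,a'_j)$ holds exactly when $(i,j)$ is an edge. So $(V,G)$ is a copy of the model. ∎

From now on in this subsection, $\mathfrak S$ is explosive, $(p,s)$ is large and prolific, and slots refer to the sort $s$.

**Definition 5.** A triple $(\mathcal M,w,\mathcal E)$ *exposes cubes* if there are formulas $\mathsf{Frame}(x,y)$, $\mathsf{Agree}(x,y)$ and $\mathsf{Differ}(x,y)$ with the following property. For all $u,v\in M^*$ with $|D^u_s|\ge2$, there is a history from $w$ with sequence of moves $uv$ at which:

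- $\mathsf{Frame}$ defines equality of frames;
- on the objects sharing a frame with $m\geq1$ slots, the other two formulas define the relations of the cube $(D^u_s)^m$.

**Lemma 4.** *If $(\mathcal M,w,\mathcal E)$ exposes cubes, then it is undecidable whether a given goal has a solution from $w$. If the three formulas are non-modal, this holds for non-modal goals.*

*Proof.* Given $\varphi$, relativize the quantifiers of $\varphi^*$ to $\mathsf{Frame}(t,\cdot)$, for a fresh variable $t$. Then substitute the given formulas for $\mathsf{Agree}$ and $\mathsf{Differ}$, and prefix $\exists t$. Call the result $\gamma_\varphi$.

If $\gamma_\varphi$ holds at any history, then $\varphi^*$ holds in some structure, so $\varphi$ is satisfiable.

Conversely, let $\varphi$ have a model with $k$ elements. Since $(p,s)$ is large, some $u$ of profile $p$ has $|D^u_s|\ge2k+1$. Since it is prolific, some $D^{uv}$ contains an object with at least $k^2$ slots. By Lemma 3, this object witnesses $\gamma_\varphi$ at the history provided by Definition 5. We conclude by Theorem 2. ∎

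We now expose cubes using three binary predicates. There is one world. The events are the pairs $(\mu,b)\in M\times\{0,1\}$, with move $\mu$ and precondition $\top$. An event with $b=1$ is *marked*. Initially, and after each marked event, we set
$$\begin{aligned}
\mathsf{Frame}(x,y)&\iff x=y\text{ or both have sort }s,\\
\mathsf{Agree}(x,y)&\iff x=y\text{ and both have sort }s,\\
\mathsf{Differ}(x,y)&\iff x\ne y\text{ and both have sort }s.
\end{aligned}$$
The initial model is automatic. These clauses are also quantifier-free postconditions, because a constructor determines its result sort, and $c(\bar x)=c'(\bar y)$ means that $c=c'$ and $\bar x=\bar y$. For unmarked events, the postconditions are
$$\begin{aligned}
\mathsf{Frame}(c(\bar x),c'(\bar y))&:=(c=c')\wedge\textstyle\bigwedge_j\mathsf{Frame}(x_j,y_j),\\
\mathsf{Agree}(c(\bar x),c'(\bar y))&:=\textstyle\bigvee_j\mathsf{Agree}(x_j,y_j),\\
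\mathsf{Differ}(c(\bar x),c'(\bar y))&:=\textstyle\bigvee_{j,j'}\mathsf{Differ}(x_j,y_{j'}).
\end{aligned}$$
Here $(c=c')$ is a truth constant, and indices range over the arguments that exist.

Given $u$ and $v$, take the history with moves $uv$ in which only the last move of $u$ is marked (none is marked if $u=\varepsilon$). Induction on $|v|$ shows that, at this history:

- $\mathsf{Frame}$ is equality of frames;
- $\mathsf{Agree}(x,y)$ says that $x$ and $y$ carry the same object in some common slot;
- $\mathsf{Differ}(x,y)$ says that some slot of $x$ and some slot of $y$ carry different objects.

Lemma 4 now yields the following.

**Theorem 3.** *If $\mathfrak S$ is explosive, then $\mathrm{EPP}(\mathfrak S)$ is undecidable. This holds for non-modal goals, over a fixed one-world model and a fixed action model with three binary predicates and trivial preconditions.*

### 3.5 The first-order structure of the epistemic model of histories

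Fix $\mathcal M$ and $\mathcal E$. The universe of the structure $\mathcal H$ consists of the histories and of the pairs $(n,d)$ such that $d\in D^h$ for some history $h$ of date $n$. Its relations are:

- the accessibility relations $R_a$ between histories;
- the sets $\mathsf{From}_w$ of histories that begin with $w$;
- $\mathsf{In}(h,(n,d))$, which holds if $h$ has date $n$ and $d\in D^h$;
- $\hat P(h,(n,d_1),\dots,(n,d_k))$, which holds if $h$ has date $n$ and $P(\bar d)$ holds in $I(h)$.

We use the standard translation $ST_y$. It fixes equalities, commutes with Boolean connectives, and satisfies
$$\begin{aligned}
ST_y(P(\bar x))&=\hat P(y,\bar x),\\
ST_y(\forall x\,\varphi)&=\forall x\,(\mathsf{In}(y,x)\to ST_y(\varphi)),\\
ST_y(K_a\varphi)&=\forall y'\,(R_a(y,y')\to ST_{y'}(\varphi)).
\end{aligned}$$
Since related histories have the same date, these clauses restate the semantics of Section 2.3. Induction on formulas gives the following.

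**Proposition 2.** *The formula $\mathsf{From}_w(y)\wedge ST_y(\gamma)$ defines in $\mathcal H$ the set of solutions.*

### 3.6 $\mathrm{EPP}(\mathfrak S)$ is decidable for all other schemes

**Proposition 3.** *If $\mathfrak S$ is not explosive and $\mathcal M$ is automatic, one can compute an automatic presentation of $\mathcal H$ in which each history encodes itself.*

*Proof.* Compute a bound $\omega\geq1$ on the width by Lemma 2. Write a code with initial contents $\bar d$ and layers $\theta_1,\dots,\theta_n$ as the word
$$\triangleright\,\theta_1\cdots\theta_n\,\#\,(d_1\otimes\dots\otimes d_\omega).$$
Here $\otimes$ is the padded convolution of the encodings, and $\bot$ is encoded by a fresh letter. When codes of date $n$ are read together with $we_1\cdots e_n$, their $i$-th layers are aligned with $e_i$, and their initial contents are aligned with one another.

We claim that the set of codes and the following relations are effectively regular. Here $h$ ranges over all of $WE^*$ and the $\xi$'s range over codes.

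- $\xi\approx\xi'$: the two codes have the same date and the same value.
- $\mathsf{Fit}(h,\xi)$: the code fits the sequence of moves of $h$.
- $P^\circ(h,\xi_1,\dots,\xi_k)$: all $\mathsf{Fit}(h,\xi_j)$ hold, and the values satisfy $P$ in $I(h)$.

Equality of dates and fitting are checked letter by letter. Consider $P^\circ$. The *type at stage $i$* of the $k\omega$ registers records which of them are empty, the sorts of the others, the equalities among them, and the atomic facts about them in $I(we_1\cdots e_i)$, including the nullary ones. There are finitely many types.

The type at stage $i-1$, the event $e_i$ and the $i$-th layers determine whether the instructions are well sorted. They also determine the type at stage $i$. Indeed, two new contents are equal exactly when they have the same constructor and equal arguments. An atomic fact about new contents is given by a postcondition, which is a Boolean combination of equalities and atomic facts about old contents.

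For each $w$ and each type $\tau$, the initial contents having type $\tau$ in $I(w)$ form a regular relation, since this relation is definable from the given ones. An automaton can thus guess the type at stage $0$ and update it along the layers. It checks that the first register of each code is finally non-empty and that these registers satisfy $P$. It then verifies its guess on the suffixes after $\#$. The same construction without $h$ and the predicates recognizes the set of codes and $\approx$. This proves the claim.

Consider the automatic structure whose elements are the words of $WE^*$ and the codes. We equip it with the relations above and with the following regular relations on $WE^*$: the prefix order, the maps $h\mapsto he$, the sets $wE^*$, and the letterwise accessibility relations.

In this structure, "$I(h)\models\mathrm{pre}(e)$" is definable. It suffices to let quantifiers range over the codes that fit $h$, and to replace equality by $\approx$ and $P$ by $P^\circ$. Hence the set of histories is definable. So are
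$$\begin{aligned}
\mathsf{In}(h,\xi)&\iff\exists\xi'\,(\xi'\approx\xi\wedge\mathsf{Fit}(h,\xi')),\\
\hat P(h,\bar\xi)&\iff\exists\bar\xi'\,\big(\textstyle\bigwedge_j\xi'_j\approx\xi_j\wedge P^\circ(h,\bar\xi')\big).
\end{aligned}$$
Restricting to the histories and the codes that fit some history, and identifying $\approx$-equivalent codes, gives $\mathcal H$. We conclude by Theorem 1. ∎

Propositions 2 and 3 and Theorem 1 give the decidable side of the classification.

**Theorem 4.** *If $\mathfrak S$ is not explosive, then $\mathrm{EPP}(\mathfrak S)$ is decidable, uniformly in $\mathfrak S$. The solutions of an instance form an effectively regular language.*

We can now answer our question.

**Theorem 5.** *For a creation scheme $\mathfrak S$, the following are equivalent.*

1. *$\mathrm{EPP}(\mathfrak S)$ is decidable.*
2. *$\mathfrak S$ has growth $2^{O(n)}$.*
3. *$\mathfrak S$ has finite width.*
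4. *$\mathcal H$ is automatic for every automatic epistemic model and every action model over $\mathfrak S$.*

*One can decide whether these conditions hold. If they fail, the growth is $2^{\Omega(n\log n)}$.*

*Proof.* A non-explosive scheme satisfies all four conditions, by Propositions 1 and 3 and Theorem 4. An explosive scheme violates the first three, by Proposition 1 and Theorem 3. It also violates the fourth: by Proposition 2, the structure $\mathcal H$ of the fixed models in Theorem 3 has an undecidable theory. The last two assertions follow from Lemma 2. ∎

**Example 2.** Planning over $\mathfrak S_1$ is decidable for every signature and every nesting of knowledge, although both sorts grow without bound and are repeatedly paired. Planning over $\mathfrak S_2$ is undecidable. The only difference is whether the items remain available after being appended.

### 3.7 Monadic signatures

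Knowledge played no part in Theorem 3. It becomes essential when the signature is *monadic*, that is, when all predicates have arity at most one. Equality remains available.

**Theorem 6.** *For every scheme $\mathfrak S$, the restriction of $\mathrm{EPP}(\mathfrak S)$ to monadic signatures and de dicto goals is decidable.*

*Proof.* We first show that $\{h\in WE^*\mid I(h)\models\psi\}$ is effectively regular for each non-modal sentence $\psi$. Let $t\ge r$ be at least the quantifier rank of $\psi$. The *colour* of an object consists of its sort and the unary predicates it satisfies. The *summary* of a structure gives the values of the nullary predicates and the number of objects of each colour, truncated at $t$. By the usual Ehrenfeucht–Fraïssé argument, the summary determines the truth of $\psi$. The summaries of the $I(w)$ are computable by Theorem 1.

After an event $e$, the nullary predicates depend only on their old values. The colour of $c(\bar d)$ depends only on $e$, $c$, these old values, the colours of $\bar d$ and the equalities within $\bar d$. The number of tuples with prescribed colours and equalities is a product of factors $N(N-1)\cdots(N-k+1)$, where $N$ is the size of a colour class and $1\le k\le r$.

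If $N\ge t$, such a factor is at least $t$, including when $N$ is infinite. Its truncation therefore depends only on that of $N$, and the same is true of sums of products of such factors. So the summary of $I(he)$ is computable from $e$ and the summary of $I(h)$, which gives the required automaton.

It follows that the histories form a regular language. Now consider a closed de dicto formula. By distinguishing cases on the truth values of its outermost subformulas $K_a\chi$, which are closed, we write it as a Boolean combination of these subformulas and of non-modal sentences. Since accessibility is a regular relation, induction on modal depth shows that the histories satisfying the formula form an effectively regular language. We test this language, intersected with $wE^*$, for emptiness. ∎

With de re goals, the uncertainty of one agent can replace binary predicates. We let events secretly choose two positions in the objects, so that $K$ quantifies over positions.

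**Lemma 5.** *If $\mathfrak S$ is explosive and $D^\varepsilon$ is finite, then cubes are exposed by models with a monadic signature, one world, trivial preconditions, and one agent whose accessibility relations are equivalences.*

*Proof.* The set $\Lambda=\Gamma\cup D^\varepsilon$ of labels is finite. The events are the tuples
$$(\mu,b,j_1,j_2)\in M\times\{0,1\}\times\{0,\dots,r\}^2,$$
with move $\mu$. The agent confuses two events exactly when they agree on $\mu$ and $b$. Related histories thus have the same domain.

A history determines a number $\ell$ and two positions $\pi_1,\pi_2$. Initially, $\ell=0$ and $\pi_1=\pi_2=\varepsilon$. An event resets $\ell$ to $0$ if $b=1$, and increments it otherwise. It resets $\pi_i$ to $\varepsilon$ if $j_i=0$, and replaces it by $j_i\pi_i$ otherwise. Over the histories related to a given one of date $n$, the number $\ell$ is constant, while $(\pi_1,\pi_2)$ ranges over all pairs of positions of length at most $n$.

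Slots are taken at depth $\ell$. We maintain the following predicates, for $i\in\{1,2\}$ and $\lambda\in\Lambda$.

- $L_{i,\lambda}(x)$: the label of $x$ at $\pi_i$ is $\lambda$.
- $H_i(x)$: some prefix of $\pi_i$ is a slot of $x$.
- $\mathsf{Eq}$: $\pi_1=\pi_2$.
- $\mathsf{Pre}$: $\pi_1$ and $\pi_2$ have a common prefix of length $\ell$.
- $\mathsf{Suf}$: $\pi_1=\rho_1\sigma$ and $\pi_2=\rho_2\sigma$ for some $\sigma$ and some $\rho_1,\rho_2$ of length $\ell$.

These descriptions define the finite initial structure. The postconditions below preserve them. Conditions on $c$, $j_1$ and $j_2$ are truth constants, and an atom with a non-existent argument $x_j$, including $j=0$, stands for falsity. For all events,
$$L_{i,\lambda}(c(\bar x)):=(j_i=0\wedge c=\lambda)\vee L_{i,\lambda}(x_{j_i}),\qquad \mathsf{Eq}:=(j_1=j_2)\wedge(j_1=0\vee\mathsf{Eq}).$$
The remaining postconditions depend on $b$.

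| | $b=1$ | $b=0$ |
|---|---|---|
| $H_i(c(\bar x))$ | $c$ has result sort $s$ | $H_i(x_{j_i})$ |
| $\mathsf{Pre}$ | $\top$ | $(j_1=j_2\ne0)\wedge\mathsf{Pre}$ |
| $\mathsf{Suf}$ | the postcondition of $\mathsf{Eq}$ | $(j_1\ne0)\wedge(j_2\ne0)\wedge\mathsf{Suf}$ |

Let $\delta_{ii'}(x,y):=\bigvee_\lambda\neg(L_{i,\lambda}(x)\leftrightarrow L_{i',\lambda}(y))$. This formula says that the label of $x$ at $\pi_i$ differs from that of $y$ at $\pi_{i'}$. Define
$$\begin{aligned}
\mathsf{Frame}(x,y)&:=K\big((H_1(x)\wedge H_1(y))\vee\neg\delta_{11}(x,y)\big),\\
\mathsf{Differ}(x,y)&:=\hat K\big(\mathsf{Suf}\wedge H_1(x)\wedge H_2(y)\wedge\delta_{12}(x,y)\big),\\
\mathsf{Both}(x,y,z,z')&:=\hat K\big(\mathsf{Pre}\wedge\delta_{11}(x,y)\wedge\delta_{22}(z,z')\big),\\
\mathsf{Agree}(x,y)&:=\exists z,z'\,\big(\mathsf{Frame}(x,z)\wedge\mathsf{Frame}(x,z')\wedge z\ne z'\wedge\neg\mathsf{Both}(x,y,z,z')\big).
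\end{aligned}$$

Given $u$ and $v$, take a history with moves $uv$ and $\ell=|v|$. Recall that two terms are equal exactly when all their labels agree.

The formula $\mathsf{Frame}(x,y)$ says that the labels of $x$ and $y$ differ only at or below common slots, which means that their frames are equal. The formula $\mathsf{Differ}(x,y)$ says that the contents of a slot of $x$ and of a slot of $y$ have different labels at some position $\sigma$, which means that these contents differ.

For four objects with the same frame, $\mathsf{Both}(x,y,z,z')$ says that there is a slot in which $x$ differs from $y$ and $z$ differs from $z'$. If $x$ and $y$ differ in every slot, this holds for all $z\neq z'$ with that frame. If they agree in some slot, it fails for objects $z,z'$ that differ in that slot only, and such objects exist when $|D^u_s|\ge2$. So $\mathsf{Agree}$ is also correct. ∎

Lemmas 4 and 5, together with Proposition 1 and Theorem 4, give our last result.

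**Theorem 7.** *Let $\mathfrak S$ have a finite initial domain. The restriction of $\mathrm{EPP}(\mathfrak S)$ to monadic signatures is decidable if and only if $\mathfrak S$ has growth $2^{O(n)}$. The same holds with a single agent whose accessibility relations are equivalences.*

## 4 Conclusion and Future work

For creation schemes with non-modal conditions and quantifier-free postconditions, exponential growth is the exact limit of decidability. Up to that limit, an object has boundedly many ancestors of each date, and the histories form an automatic structure. Beyond it, the objects can encode arbitrary finite graphs. Automatic structures thus account for every scheme whose planning problem is decidable.

First-order interpretations may also have domain formulas. In our setting these are quantifier-free *guards*, which decide whether $c(\bar x)$ is actually created. Theorem 4 extends to guards over any non-explosive scheme. Add a predicate $\mathsf{Alive}$, initially true everywhere, that holds of $c(\bar x)$ when the guard holds and all the $x_j$ are alive. Then make the other predicates false on objects that are not alive, and relativize the quantifiers of preconditions and goals.

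Our criterion measures growth before guards are applied, so we do not classify guarded events over explosive schemes. Such a classification is a natural next step. We also leave open the monadic de re case for explosive schemes with infinite initial sorts, and the complexity of recognizing explosive schemes.
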